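\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Real}{Re}

\title{A Short Proof of the Weak Pontryagin Principle\\
for General Analytic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the weak maximum principle of
Nda\"{\i}rou and Torres for fractional optimal control problems with a real
general analytic kernel of order $0<\alpha\leqslant 1$, continuously
differentiable data, unconstrained controls and a free terminal state.
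The proof rests on one contraction estimate and an exact formula for the
increment of the objective. It uses no Gr\"onwall inequality, no linearized
state equation and no differentiability of the state with respect to the
control. One clause of the original statement has to be corrected: for every
$\alpha<1$ the adjoint variable can fail to be piecewise $C^1$ up to the final
time, as an example shows. For these orders we obtain a continuous, integrable
adjoint variable, and the optimality system, before the final time. Whenever
multipliers with the originally stated regularity exist, they are the ones we
construct.
\end{abstract}

\noindent\emph{Key words:} general analytic kernels, fractional optimal control,
Pontryagin extremals, increment method.

\noindent\emph{2020 MSC:} 26A33, 49K15.


\section{Introduction}

The increment method is a classical way to necessary optimality conditions.
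One solves the adjoint equation first and uses its solution to write the
difference of two values of the objective in terms of the Hamiltonian. The method
goes back to Rozonoer \cite{Roz}. Yusubov and Mahmudov have derived
optimality conditions for Caputo systems \cite{YM23} and have developed a
fractional version of the method, in which the adjoint variable solves an
integral equation and is found by Banach's principle \cite{YM24}.

A second classical device, due to Bielecki \cite{Bie}, is a weighted norm that
makes a Volterra operator a contraction on an interval of any length.
Mittag-Leffler weights were used for this purpose in fractional equations by
Tisdell \cite{Tis}.

In fractional optimal control, a common route is to differentiate the
state with respect to the control. For the Caputo derivative, $C^2$ data and
dynamics that are globally Lipschitz in the state, Bourdin \cite{Bou} proved the
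weak principle in this way, from a Gr\"onwall lemma, two stability lemmas and the
linearized equation. Principles with a Hamiltonian maximum condition, which lies
beyond our scope, were obtained by Bergounioux and Bourdin \cite{BB} and by Lin
and Yong \cite{LY}.

For the analytic kernels of Fernandez, \"Ozarslan and Baleanu \cite{FOB}, the
weak principle is due to Nda\"{\i}rou and Torres \cite[Theorem~15]{NT}. Their
argument, like that of the sequel \cite{NT2}, passes through fractional
integration by parts, a Gr\"onwall inequality, and continuity and
differentiability of perturbed trajectories. Along the way it requires a
monotone integral operator and a small Lipschitz constant, and it takes for
granted that the adjoint system and the perturbed state equations can be solved
in the stated classes.

Here we replace this chain by the two devices above. A single weighted estimate
yields the adjoint variable, the perturbed states and their regularity. The
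increment formula then needs only a bound on the difference quotients of the
state, not their convergence. No sign or smallness condition appears. Our
contribution is this arrangement, together with a short construction of
competitors within the class of piecewise $C^1$ states used in \cite{NT}. That
class is not preserved by the usual perturbations of the control.

We work under the hypotheses of \cite[Theorem~15]{NT}: order
$0<\alpha\leqslant1$, $C^1$ data, unconstrained controls and a free terminal
state, with real kernels. We prove its four conditions, with $\lambda_0=1$.
That theorem also asserts that the adjoint variable belongs to $PC^1([a,b])$.
We prove this for $\alpha=1$. \emph{For every $\alpha<1$ the assertion is false
in general} (Example~\ref{ex}). For these orders the Hamiltonian is not defined
at $t=b$, and our adjoint variable is continuous on $[a,b)$ and
$O((b-t)^{2\alpha-1})$. Whenever multipliers as in the printed statement
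exist, they coincide with ours.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:fun} contains the
inversion formula (Lemma~\ref{lem:inv}) and the weighted estimate
(Lemma~\ref{lem:weight}). In Section~\ref{sec:main} we construct the adjoint
variable (Lemma~\ref{lem:adj}) and the competitors (Lemma~\ref{lem:comp}),
and prove the principle (Theorem~\ref{thm}).


\section{Preliminaries}
\label{sec:pre}

Let $a<b$, $T=b-a$, $0<\alpha\leqslant1$ and $\Real\beta\geqslant0$.
(At $\alpha=0$ the fractional integral below diverges.) Write
$\varphi_\mu(r)=r^{\mu-1}/\Gamma(\mu)$ for $\Real\mu>0$, and let $\varphi_0$
be the Dirac mass at $0$. With $*$ denoting convolution on $[0,T]$,
Euler's beta integral says that
\begin{equation}
\label{beta}
\varphi_\mu*\varphi_\nu=\varphi_{\mu+\nu}.
\end{equation}

\begin{definition}[See \cite{FOB}]
Let $A$ and $\bar A$ be analytic on a disc $|z|<r_0$ with
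$r_0>T^{\Real\beta}$, and expand the kernels
\[
k(r)=r^{\alpha-1}A(r^\beta)=\sum_{j\geqslant0}c_j\varphi_{\alpha+j\beta}(r),
\qquad
\bar k(r)=r^{-\alpha}\bar A(r^\beta)
=\sum_{j\geqslant0}\bar c_j\varphi_{1-\alpha+j\beta}(r).
\]
They are linked by the condition $A_\Gamma\cdot\bar A_\Gamma=1$, that is,
$\bigl(\sum c_jz^j\bigr)\bigl(\sum\bar c_jz^j\bigr)=1$ as power series.
The operators ${}^{A}I^{\alpha,\beta}_{a+}$ and
${}^{A}I^{\alpha,\beta}_{b-}$, which we abbreviate to $I_+$ and $I_-$, are
\[
I_+g(t)=\int_a^tk(t-s)g(s)\,ds,\qquad I_-g(t)=\int_t^bk(s-t)g(s)\,ds.
\]
Replacing $k$ by $\bar k$ gives $\bar I_+={}^{\bar A}I^{1-\alpha,\beta}_{a+}$
and $\bar I_-={}^{\bar A}I^{1-\alpha,\beta}_{b-}$. The derivatives are
\[
{}^{A}_{C}D^{\alpha,\beta}_{a+}x=\bar I_+x',\qquad
{}^{A}_{RL}D^{\alpha,\beta}_{b-}\lambda=-(\bar I_-\lambda)'.
\]
For $\alpha=1$, the kernel $\bar k$ is understood through its series, whose
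first term is $\bar c_0\varphi_0$.
\end{definition}

\begin{remark}
Since the control problem is real, we take the kernels to be real. If
$\Real\beta=0$, then $A(r^\beta)$ is constant: either $\beta=0$, or $A$ is real
on the unit circle. The same operators then arise from a constant $A$ and
$\beta=1$. So we assume $\Real\beta>0$ without loss of generality.
\end{remark}

\begin{notation}
Functions in $PC$ are continuous on $[a,b]$ except for finitely many interior
jumps, where they equal one of their one-sided limits. Functions in $PC^1$ are
continuous with derivative in $PC$. At jumps and endpoints, derivatives are
one-sided. We write $\|\cdot\|_p$ for the $L^p$ norm.
\end{notation}

We use freely that the convolution of an integrable function with a bounded one
is continuous and vanishes at the initial point.


\section{Fundamental Properties}
\label{sec:fun}

\begin{lemma}[Inversion]
\label{lem:inv}
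We have $k*\bar k=1$ on $(0,T]$. For $g\in L^1$ and every $t\in[a,b]$,
\[
I_+\bar I_+g(t)=\bar I_+I_+g(t)=\int_a^tg,\qquad
I_-\bar I_-g(t)=\bar I_-I_-g(t)=\int_t^bg.
\]
\end{lemma}

\begin{proof}
The Taylor series of $A$ and $\bar A$ converge absolutely on
$|z|\leqslant T^{\Real\beta}$, so we may convolve term by term. By \eqref{beta},
$k*\bar k=\sum_{i,j}c_i\bar c_j\varphi_{1+(i+j)\beta}=\varphi_1=1$.
Since $|k|*|\bar k|$ is bounded, Fubini's theorem gives the rest.
\end{proof}

\begin{lemma}[Weighted estimate]
\label{lem:weight}
Let $M>0$ and $0<\gamma\leqslant1$. There is a continuous function $\rho$ on
$(0,T]$, lying between two positive multiples of $r^{\gamma-1}$, such that the norms
\[
\|g\|_{+,\gamma}=\esssup_t\frac{|g(t)|}{\rho(t-a)},\qquad
\|g\|_{-,\gamma}=\esssup_t\frac{|g(t)|}{\rho(b-t)}
\]
satisfy
\begin{equation}
\label{est}
\|I_\pm g\|_{\pm,\gamma}\leqslant\frac{1}{2M}\,\|g\|_{\pm,\gamma}.
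\end{equation}
When the right-hand side is finite, $I_+g$ is continuous on $(a,b]$,
respectively $I_-g$ on $[a,b)$.
\end{lemma}

\begin{proof}
Choose $\sigma>0$ with $2M|k|\leqslant\sigma\varphi_\alpha$ and put
$\rho=\sum_{j\geqslant0}\sigma^j\varphi_{\gamma+j\alpha}$. Then
$\rho(r)/r^{\gamma-1}$ is an entire function of $r^\alpha$ with positive
coefficients, and \eqref{beta} gives
\[
2M\,|k|*\rho\leqslant\sigma\varphi_\alpha*\rho=\rho-\varphi_\gamma\leqslant\rho .
\]
This is \eqref{est}. For the continuity of $I_-g$, split $g$ at any $c<b$. The
part on $[a,c]$ is bounded, and the part on $(c,b)$ contributes a continuous
function of $t<c$ by dominated convergence. The case of $I_+g$ is symmetric.
\end{proof}


\section{Main Results}
\label{sec:main}

Let $L:[a,b]\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ and
$f:[a,b]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be of class $C^1$.
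The problem is
\begin{equation}
\label{P}
\begin{gathered}
\mathcal J[x,u]=\int_a^bw(t)L(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^{A}_{C}D^{\alpha,\beta}_{a+}x(t)=f(t,x(t),u(t)),\qquad x(a)=x_a,
\qquad x\in PC^1,\quad u\in PC.
\end{gathered}
\end{equation}
Here $w(t)=(b-t)^{\alpha-1}w_0(t)$, where $w_0$ is any real continuous function
on $[a,b]$. In \cite{NT}, $w_0(t)=A((b-t)^\beta)/(\Gamma(\alpha)A(1))$. The
functional is also displayed there with $\bar A$ in the numerator, and both
readings are covered. The Hamiltonian is
\[
H(t,x,u,\lambda_0,\lambda)=\lambda_0w(t)L(t,x,u)+\lambda\cdot f(t,x,u).
\]
A pair $(x,u)$ that meets the constraints in \eqref{P} is called admissible.
Applying $I_+$ to its state equation gives, by Lemma~\ref{lem:inv},
\begin{equation}
\label{volt}
x=x_a+I_+f(\cdot,x,u).
\end{equation}

\begin{notation}
Fix an optimal pair $(x^*,u^*)$. A star on $f$, $L$ or their derivatives means
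evaluation at $(t,x^*(t),u^*(t))$. Put $R=1+\max(\|x^*\|_\infty,\|u^*\|_\infty)$.
Let $\tilde f$ be $f$ times a smooth compactly supported function of $(x,u)$ that
equals $1$ for $|x|,|u|\leqslant R$. Let $M>0$ be a Lipschitz constant of
$\tilde f$ in each of $t$, $x$ and $u$; the weighted norms refer to this $M$.
Finally, let $p=2/\alpha$ and $q=2/(2-\alpha)$. These exponents are conjugate,
and $r^{\alpha-1}\in L^q(0,T)$.
\end{notation}


\subsection{The adjoint variable}

\begin{lemma}
\label{lem:adj}
Among the continuous functions on $[a,b)$ that are $O((b-t)^{\alpha-1})$,
exactly one satisfies
\begin{equation}
\label{adjint}
\lambda=I_-G,\qquad\text{where}\quad G=w\nabla_xL^*+(f_x^*)^{\top}\lambda .
\end{equation}
\end{lemma}

\begin{proof}
These functions form a Banach space under $\|\cdot\|_{-,\alpha}$. Since the
matrix $f_x^*$ has norm at most $M$, Lemma~\ref{lem:weight} shows that
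$\lambda\mapsto I_-G$ is a $\frac12$-contraction of this space.
\end{proof}


\subsection{Admissible perturbations}

\begin{lemma}
\label{lem:comp}
There is a constant $C$ with the following property. If $u$ is Lipschitz,
$u(a)=u^*(a)$, $|u|\leqslant R$ and $C\|u-u^*\|_p\leqslant1$, then there is
$x\in C^1([a,b];\mathbb R^n)$ such that $(x,u)$ is admissible and
\begin{equation}
\label{lip}
\|x-x^*\|_\infty\leqslant C\|u-u^*\|_p .
\end{equation}
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_{+,1}$, which is equivalent to
$\|\cdot\|_\infty$. By \eqref{est}, the map
$\Phi y=x_a+I_+\tilde f(\cdot,y,u)$ is a $\frac12$-contraction of
$C([a,b];\mathbb R^n)$. Its fixed point $x$ satisfies
$\|x-x^*\|\leqslant2\|\Phi x^*-x^*\|$. By \eqref{volt} and H\"older's inequality,
$|\Phi x^*-x^*|\leqslant M\|k\|_q\|u-u^*\|_p$. This proves \eqref{lip} with $C$
independent of $u$. In particular $|x|\leqslant R$, so $\tilde f=f$ along $(x,u)$.

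It remains to check admissibility. The function $e(t)=k(t-a)f^*(a)$ is continuous
on $[a,b]$. Indeed, if $\alpha=1$ then $k$ is continuous. If $\alpha<1$ then
$f^*(a)=\lim_{t\downarrow a}\bar I_+(x^*)'(t)=0$, because $(x^*)'$ is bounded.
Let $y$ be Lipschitz with $y(a)=x_a$, and put $g=\tilde f(\cdot,y,u)$.
Writing $g(t)=f^*(a)+\int_a^tg'$ and using Fubini's theorem, we see that
$\Phi y$ is $C^1$, with
\begin{equation}
\label{der}
(\Phi y)'=e+I_+g'.
\end{equation}
As $|g'|\leqslant M(1+|u'|+|y'|)$, \eqref{est} gives
$\|(\Phi y)'\|\leqslant N+\frac12\|y'\|$ with $N$ independent of $y$. Hence the
iterates of $\Phi$ starting from the constant $x_a$ all satisfy
$\|y'\|\leqslant2N$, and their limit $x$ is Lipschitz. Now \eqref{der} with $y=x$
shows that $x\in C^1$, and Lemma~\ref{lem:inv} gives
\[
\bar I_+x'=\bar I_+e+\bar I_+I_+g'=g(a)+(g-g(a))=f(\cdot,x,u).\qedhere
\]
\end{proof}


\subsection{Pontryagin's maximum principle}

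\begin{theorem}[Weak maximum principle for \eqref{P}]
\label{thm}
Let $0<\alpha\leqslant1$, let the kernels be real, let $L$ and $f$ be $C^1$,
and let $(x^*,u^*)$ be an optimal pair for \eqref{P}. Put $\lambda_0=1$.
There is a continuous function $\lambda:[a,b)\to\mathbb R^n$, with
$\lambda(t)=O((b-t)^{2\alpha-1})$, that satisfies:
\begin{itemize}
\item the nontriviality condition $(\lambda_0,\lambda)\neq(0,0)$;
\item the optimality condition
\begin{equation}
\label{opt}
\nabla_uH(t,x^*(t),u^*(t),\lambda_0,\lambda(t))=0\quad\text{for all }t\in[a,b);
\end{equation}
\item the adjoint system
\begin{equation}
\label{adj}
{}^{A}_{RL}D^{\alpha,\beta}_{b-}\lambda(t)
=\nabla_xH(t,x^*(t),u^*(t),\lambda_0,\lambda(t))\quad\text{for all }t\in[a,b);
\end{equation}
\item the transversality condition
\begin{equation}
\label{trans}
{}^{\bar A}I^{1-\alpha,\beta}_{b-}\lambda(b)
=\lim_{t\uparrow b}{}^{\bar A}I^{1-\alpha,\beta}_{b-}\lambda(t)=0.
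\end{equation}
\end{itemize}
If $\alpha=1$, then $\lambda\in PC^1([a,b];\mathbb R^n)$, and \eqref{opt} and
\eqref{adj} also hold at $t=b$. For any $\alpha$, a nonzero pair in
$\{0,1\}\times PC^1$ that satisfies \eqref{adj} and \eqref{trans}
must equal $(1,\lambda)$.
\end{theorem}

\begin{proof}
Take $\lambda$ and $G$ from Lemma~\ref{lem:adj}, and abbreviate
$H(t,x,u,1,\lambda(t))$ to $H(x,u)$, so that $G=\nabla_xH(x^*,u^*)$.
Since $G=O((b-t)^{\alpha-1})$, \eqref{beta} gives the bound on $\lambda$.
By Lemma~\ref{lem:inv}, $\bar I_-\lambda(t)=\int_t^bG$, which gives
\eqref{adj} and \eqref{trans}.

\emph{The optimality condition.} Let $(x,u)$ be admissible. By \eqref{adjint},
Fubini's theorem and \eqref{volt},
\[
\int_a^b\lambda\cdot\bigl(f(\cdot,x,u)-f^*\bigr)\,dt
=\int_a^bG\cdot I_+\bigl(f(\cdot,x,u)-f^*\bigr)\,dt
=\int_a^bG\cdot(x-x^*)\,dt.
\]
As $wL=H-\lambda\cdot f$, we obtain the increment formula
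\begin{equation}
\label{incr}
\mathcal J[x,u]-\mathcal J[x^*,u^*]
=\int_a^b\bigl[H(x,u)-H(x^*,u^*)-G\cdot(x-x^*)\bigr]\,dt.
\end{equation}

Put $Q=\nabla_uH(x^*,u^*)$ and $h=Q/|Q|$, with $h=0$ where $Q=0$. For
$0<\epsilon\leqslant1$, extend $u^*+\epsilon h$ by the constant $u^*(a)$ to the
left of $a$, and let $u_\epsilon(t)$ be its mean over $[t-\delta,t]$. Choose
$\delta>0$ so small that $\|u_\epsilon-u^*-\epsilon h\|_p\leqslant\epsilon^2$.
For small $\epsilon$, Lemma~\ref{lem:comp} applies to $u_\epsilon$ and gives an
admissible pair $(x_\epsilon,u_\epsilon)$. Thus, as $\epsilon\to0$,
\[
\frac{u_\epsilon-u^*}{\epsilon}\to h\ \text{ in }L^p,\qquad
\frac{x_\epsilon-x^*}{\epsilon}\ \text{ stays bounded in }L^\infty .
\]

Let $G_\epsilon$ and $Q_\epsilon$ be the means of $\nabla_xH$ and $\nabla_uH$ over
the segment from $(x^*(t),u^*(t))$ to $(x_\epsilon(t),u_\epsilon(t))$. These
segments lie in $|x|,|u|\leqslant R$, so both means are dominated by a fixed
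multiple of $(b-t)^{\alpha-1}\in L^q$. Let $\epsilon\to0$ along a sequence for
which $u_\epsilon\to u^*$ almost everywhere. Then $G_\epsilon\to G$ and
$Q_\epsilon\to Q$ in $L^q$, by dominated convergence. Optimality and
\eqref{incr} give
\[
0\geqslant\int_a^b\Bigl[(G_\epsilon-G)\cdot\frac{x_\epsilon-x^*}{\epsilon}
+Q_\epsilon\cdot\frac{u_\epsilon-u^*}{\epsilon}\Bigr]dt
\longrightarrow\int_a^bQ\cdot h\,dt=\int_a^b|Q|\,dt.
\]
So $Q=0$ almost everywhere. At each point of $[a,b)$, $Q$ is continuous from at
least one side, and \eqref{opt} follows.

\emph{The last two assertions.} If $\alpha=1$, then $G$ is bounded, so $\lambda$
is continuous on $[a,b]$ and $G\in PC$. Also $k$ is absolutely continuous, so
$\lambda'(t)=-k(0)G(t)-\int_t^bk'(s-t)G(s)\,ds$ is in $PC$. The conditions extend
to $b$ by continuity.

Finally, let $(\mu_0,\mu)\in\{0,1\}\times PC^1$ satisfy \eqref{adj} and
\eqref{trans}, and put $F=\mu_0w\nabla_xL^*+(f_x^*)^\top\mu$. Then
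$\bar I_-\mu(t)=\int_t^bF$. Applying $I_-$ and differentiating gives $\mu=I_-F$.
Thus $\mu+(1-\mu_0)\lambda$ solves \eqref{adjint}, and $\mu=\mu_0\lambda$ by
uniqueness. If the pair is nonzero, then $\mu_0=1$.
\end{proof}

The next example shows that $\lambda\in PC^1$ cannot be claimed when
$\alpha<1$, and that the exponent $2\alpha-1$ is sharp.

\begin{example}
\label{ex}
Let $0<\alpha<1$, $[a,b]=[0,1]$, $n=m=1$ and $A\equiv1/\Gamma(\alpha)$. Then
$k=\varphi_\alpha$, and the weight of \cite{NT} is $w(t)=\varphi_\alpha(1-t)$. Take
\[
L=x,\qquad f=x-u^2,\qquad x_a=0.
\]
By \eqref{volt}, every admissible state satisfies $x\leqslant I_+x$, and hence
$x\leqslant I_+^jx\leqslant\|x\|_\infty\varphi_{1+j\alpha}\to0$ as $j\to\infty$.
So $(x^*,u^*)=(0,0)$ is optimal. Equation \eqref{adjint} reads
$\lambda=I_-(w+\lambda)$, and its solution is
\[
\lambda(t)=\frac{(1-t)^{2\alpha-1}}{\Gamma(2\alpha)}
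+\frac{(1-t)^{3\alpha-1}}{\Gamma(3\alpha)}+\cdots
=\sum_{j\geqslant2}\varphi_{j\alpha}(1-t).
\]
For $\alpha<\frac12$ this function is unbounded. For $\alpha\geqslant\frac12$ its
derivative is unbounded, because of the first term if $\alpha>\frac12$ and the
second if $\alpha=\frac12$. By the last assertion of Theorem~\ref{thm}, this
problem has no nontrivial multipliers in $\{0,1\}\times PC^1$.
\end{example}

\begin{remark}
For $\alpha<1$, requiring $x\in PC^1$ forces $f(a,x_a,u(a))=0$, so one may prefer
to admit all absolutely continuous states, with the state equation holding almost
everywhere. Theorem~\ref{thm} holds for that problem too. Only the second
paragraph of the proof of Lemma~\ref{lem:comp} changes. Now
$e=O((t-a)^{\alpha-1})$, so we take $y$ absolutely continuous and measure
derivatives in $\|\cdot\|_{+,\alpha}$. The derivatives of the iterates are then
dominated by one multiple of $(t-a)^{\alpha-1}$. Hence $x$ is absolutely
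continuous with the same bound on $x'$. By \eqref{der} and
Lemma~\ref{lem:weight}, it is $C^1$ on $(a,b]$, where it satisfies the state
equation as before.
\end{remark}


\end{document}
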